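# Tight Deterministic Proximal Complexity of Composite Optimization in Terms of the Number of Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SQP-type proximal gradient method of Wei and Yang finds an $\epsilon$-stationary point of $\min\{f+h : c=0\}$ after $O(\epsilon^{-2})$ subproblems. Each subproblem is solved by repeated calls to the proximal mapping of $h$. We determine the total number of calls that any deterministic method needs, as a function of the number $q$ of constraints.

We assume that $f$, $\nabla f$, $Dc$ and the convex function $h$ are Lipschitz, that $f+h$ is bounded below, that the starting point is feasible, and that $Dc$ is well conditioned near the feasible set. Stationarity is measured by the SQP step. With the constants in these assumptions fixed, the worst-case number of calls over all dimensions is
$$\Theta\big(\epsilon^{-2}\min\{q,\epsilon^{-1}\}\big).$$
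The lower bound holds even if $c$ is affine, $f$ and $c$ are known, the proximal metric is any metric of bounded condition number, and each call also returns generalized Jacobians. Hence neither warm starts nor semismooth Newton steps can improve it. The upper bound covers nonlinear $c$, has no logarithmic factor, and counts oracle calls only.

*Mathematics subject classification:* 90C30, 90C60, 65K05.

*Key words:* Composite optimization, SQP method, Proximal oracle, Lower complexity bound, Semismooth Newton method.

## 1. Introduction

We study the cost of finding approximate stationary points of
$$\min_{X\in\mathbf E}\ \psi(X):=f(X)+h(X)\quad\text{s.t.}\quad c(X)=0. \tag{1.1}$$
Here $\mathbf E$ is a Euclidean space, $f$ and $c:\mathbf E\to\mathbb R^q$ are smooth, and $h$ is convex. The SQP-PG method of Wei and Yang [13] computes its direction at $X$ from
$$\min_V\ \langle\nabla f(X),V\rangle+\tfrac12\langle V,\mathcal BV\rangle+h(X+V)\quad\text{s.t.}\quad c(X)+Dc(X)V=0, \tag{1.2}$$
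with $\mathcal B$ positive definite. By [13, Proposition 4.1], it produces a step of length at most $\epsilon$ within $O(\epsilon^{-2})$ iterations.

That bound treats (1.2) as a unit operation. Following [3], SQP-PG actually solves (1.2) through an equation in the $q$ multipliers, using the semismooth Newton method of [16]. Every Newton step evaluates a scaled proximal mapping of $h$ and a generalized Jacobian. Consecutive subproblems are close to each other, so one might hope that warm-started Newton steps cost $O(1)$ calls per subproblem on average. We show that no deterministic method achieves this uniformly in $q$.

Two kinds of upper bound are known. Accelerated dual solvers lead to $O(\epsilon^{-3})$ proximal calls; see Jiang *et al.* [6] for manifold constraints and Drusvyatskiy and Paquette [4] for the underlying prox-linear approach. For few constraints, Xu [17] applies cutting planes to the dual and obtains bounds that are linear in the number of constraints up to logarithmic factors. Zuo *et al.* [18] use both kinds of solver for equality constrained regularized problems.

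As for lower bounds, $\Omega(\epsilon^{-2})$ holds without constraints [2], also for proximal calls when $f$ is quadratic [19]. The closest work is that of Liu, Lin and Xu [8]. For affine constraints they prove an $\Omega(\epsilon^{-2})$ bound multiplied by a joint condition number of the data. Their methods obey a span restriction and cannot project onto the feasible set, and the number of constraints in their instance grows like $\epsilon^{-2}$. For nonconvex-concave minimax problems with gradient oracles, Wu, Gu and Yang [15] prove an $\Omega(\epsilon^{-3})$ bound; see also Pan, Zheng and Li [12]. These results do not give the complexity for a prescribed number of multipliers. In particular, they leave open whether $q$ multiplies $\epsilon^{-2}$ or is only added to it.

We prove that it multiplies, until $q$ reaches order $1/\epsilon$. With the constants $L,G,\Delta$ of Assumption 2.1, and metrics of condition number at most $\kappa$, every deterministic method needs
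$$\Omega\Big(\frac{\min\{L\Delta,G^2\}}{\epsilon^2}\,\min\Big\{q,\frac{G}{\epsilon\sqrt\kappa}\Big\}\Big)$$
calls when $\epsilon$ is small and the dimension is large (Theorem 4.1). The difficulty is that the same $q$ multipliers must become hard to find about $\epsilon^{-2}$ times, although $h$ is one fixed convex function. We also give a method that matches this bound in $q$ and $\epsilon$ (Theorem 4.2). It carries its cutting-plane information from one subproblem to the next, which removes the logarithm from the cost per subproblem.

Our adversary hides orthogonal directions, as in [2, 10] and, for proximal oracles, [14]. The instance uses the Cayley trick [5], which represents a Minkowski sum as a slice of a polytope. As in [19], $f$ is simple and the difficulty lies in $h$.

Section 2 fixes the problem class and the oracle. Section 3 describes the hard instances. Section 4 proves both bounds, and Section 5 lists what remains open.

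## 2. Notations and Preliminaries

All norms are Euclidean or operator norms, and $\|X\|_{\mathcal B}^2=\langle X,\mathcal BX\rangle$. For positive definite $\mathcal B$, let
$$h^{\mathcal B}(X)=\min_Y\big\{h(Y)+\tfrac12\|Y-X\|_{\mathcal B}^2\big\}.$$
The minimizer is $\mathrm{prox}_h^{\mathcal B}(X)=X-\mathcal B^{-1}\nabla h^{\mathcal B}(X)$.

**Assumption 2.1.** There are known constants $L,G,\Delta>0$ and a starting point $X_0$ such that

1. $f$ and $h$ are $G$-Lipschitz, $h$ is convex, and $\nabla f$ is $L$-Lipschitz;
2. $Dc$ is $(L/G)$-Lipschitz, and the $q$ singular values of $Dc(X)$ lie in $[1,2]$ whenever $\|c(X)\|\le\Delta/G$;
3. $c(X_0)=0$ and $\psi(X_0)-\inf_{\mathbf E}\psi\le\Delta$.

Writing the Lipschitz constant of $Dc$ as $L/G$ is only a normalization, since $L$ may be enlarged.

**Definition 2.1.** A point $X$ is *$\epsilon$-stationary* if, for some positive definite $\mathcal B$, the solution $V$ of (1.2) satisfies $\max\{L\|V\|,\|\mathcal BV\|\}\le\epsilon$.

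If $\mathcal B\preceq\kappa_2I$, a point satisfying [13, Definition 4.1] with tolerance $\epsilon/\max\{L,\kappa_2\}$ is $\epsilon$-stationary in this sense.

**Definition 2.2.** Fix $\kappa\ge1$. A *call* is one of the following queries.

1. A value query at $X$ returns $h(X)$.
2. A proximal query $(X,\mathcal B)$, with $\mathcal B$ positive definite of condition number at most $\kappa$, returns local information about $h^{\mathcal B}$ at $X$. "Local" means that two functions whose envelopes agree near $X$ receive the same answer.

A proximal query can thus return $\mathrm{prox}_h^{\mathcal B}(X)$, the value of $h$ there, and the entire generalized Jacobian of $\mathrm{prox}_h^{\mathcal B}$ at $X$. A *deterministic method* chooses each query, and its output, as an arbitrary function of $f$, $c$, $X_0$ and the earlier answers.

The upper bound uses two published facts.

**Proposition 2.1** ([9, Lemma 5.12]). *A closed half-space that contains the barycenter of a log-concave probability density has probability at least $1/e$.*

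**Proposition 2.2** ([11, Theorem 2]). *Let $D$ be concave with $L_D$-Lipschitz gradient on a ball $\mathbb B$ of radius $\varrho$. Nesterov's scheme evaluates $\nabla D$ at points $\Lambda_1,\dots,\Lambda_k\in\mathbb B$ and supplies weights $w_i\ge0$ with $\sum_iw_i=1$ such that*
$$\max_{\Lambda\in\mathbb B}\sum_iw_i\big[D(\Lambda_i)+\langle\nabla D(\Lambda_i),\Lambda-\Lambda_i\rangle\big]\le\max_{\mathbb B}D+\frac{2L_D\varrho^2}{k(k+1)}.$$

## 3. The Hard Instances

Put $\lambda=200\epsilon/L$, and replace $f,h,c$ by $f(\lambda\,\cdot)/(L\lambda^2)$, $h(\lambda\,\cdot)/(L\lambda^2)$, $c(\lambda\,\cdot)/\lambda$. This preserves the setting of Section 2 and changes the parameters as follows:
$$(L,G,\Delta,\epsilon)\ \mapsto\ \Big(1,\ \frac{G}{200\epsilon},\ \frac{L\Delta}{(200\epsilon)^2},\ \frac1{200}\Big). \tag{3.1}$$
In this section we therefore take $L=1$ and $\epsilon=1/200$. Define
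$$T=\big\lfloor\min\{G^2/4,\,2\Delta\}\big\rfloor-1,\qquad N=\min\Big\{\Big\lfloor\frac{q+1}2\Big\rfloor,\Big\lfloor\frac{G}{46\sqrt\kappa}\Big\rfloor\Big\},$$
and assume $T,N\ge1$. Set
$$R=\sqrt{T+1},\qquad b=\frac1{8\sqrt N},\qquad \beta=\frac b{2\sqrt\kappa},\qquad \eta=\frac1{100(2TN+1)}.$$

### 3.1. The construction

Let $\mathbf E=\mathbb R^n\times\mathbb R^q$, write $X=(x,y)$, and regard both factors as subspaces of $\mathbf E$. Take
$$c(X)=y,\qquad f(X)=\begin{cases}-\frac12\|x\|^2,&\|x\|\le R,\\ -R\|x\|+\frac12R^2,&\|x\|>R.\end{cases}$$

The function $h$ is generated by a finite set $\mathcal S\subset\mathbf E$ of *atoms* $a$, each with a value $v(a)\ge0$. We call $\langle\zeta,a\rangle-v(a)$ the *score* of $a$ at $\zeta$. Let $\sigma_{\mathcal S}(\zeta)$ be the largest score, and call an atom *active* if it attains it. For $C\succeq0$ define
$$H_{\mathcal S,C}(X)=\max_{\|\zeta\|\le G}\big\{\langle\zeta,X\rangle-\sigma_{\mathcal S}(\zeta)-\tfrac12\langle\zeta,C\zeta\rangle\big\},\qquad h_{\mathcal S}=H_{\mathcal S,0}. \tag{3.2}$$
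The function $h_{\mathcal S}$ is convex and $G$-Lipschitz. Its conjugate is $\sigma_{\mathcal S}$ restricted to the ball of radius $G$, so $h_{\mathcal S}^{\mathcal B}=H_{\mathcal S,\mathcal B^{-1}}$.

Let $\omega$ range over probability vectors on $\mathcal S$. The minimax theorem gives
$$h_{\mathcal S}(X)=\min_\omega\Big\{\sum\omega_av(a)+G\Big\|X-\sum\omega_aa\Big\|\Big\}. \tag{3.3}$$
Dualizing the ball constraint as well gives
$$H_{\mathcal S,C}(X)=\inf_{s>0}\min_\omega\Big\{\frac{sG^2}2+\sum\omega_av(a)+\frac12\Big\|X-\sum\omega_aa\Big\|^2_{(C+sI)^{-1}}\Big\}. \tag{3.4}$$

Since $2N-1\le q$, there are $e_1,\dots,e_{2N}\in\mathbb R^q$ with $\langle e_j,e_l\rangle=\delta_{jl}-1/(2N)$. Each atom has a *color* $j\in\{1,\dots,2N\}$, and its $y$-part is $\beta e_j$. A convex combination of atoms is therefore feasible exactly when every color has total weight $1/(2N)$.

Take orthonormal *directions* $o_0,\dots,o_T$ and $u_{ik}$ ($1\le i\le T$, $1\le k\le N$) in $\mathbb R^n$, and injections $\pi_i:\{1,\dots,N\}\to\{1,\dots,2N\}$. Put
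$$g_i=o_0+\dots+o_{i-1},\qquad p_{ik}=g_i+\tfrac1{16}o_{i-1}+b\sum_{k'<k}u_{ik'}\quad(1\le k\le N+1).$$
Stage $i\le T$ consists of the atoms below. Stage $T+1$ has gate atoms only.

| type | colors | $x$-part | value |
|---|---|---|---|
| gate | all $2N$ | $g_i$ | $0$ if $i=1$, otherwise $(2(i-1)N+1)\eta$ |
| chain, $k=1,\dots,N$ | $\pi_i(k)$ | $p_{ik}+\frac b2u_{ik}$ | $2((i-1)N+k)\eta$ |
| exit | the $N$ colors not used by $\pi_i$ | $p_{i,N+1}+\frac12o_i$ | $(2iN+1)\eta$ |

All values lie in $[0,1/100]$, and all $x$-parts have norm at most $R$. Let $\mathcal S$ be the set of all these atoms. We take $h=h_{\mathcal S}$ and $X_0=(o_0,0)$.

**Lemma 3.1.** *For every choice of the directions and of the $\pi_i$, Assumption 2.1 holds.*

*Proof.* The vector $-\nabla f$ is the projection of $x$ onto the ball of radius $R\le G/2$. This gives the conditions on $f$, and those on $c$ are immediate. By (3.3), $h(X)\ge G\max\{\|x\|-R,0\}$, whence $\psi\ge-R^2/2\ge-\Delta$. Finally, $X_0$ is the average of the gates of stage 1. Thus $h(X_0)=0$ and $\psi(X_0)\le0$. □

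### 3.2. The stationary points

The next lemma shows that a method cannot stop before it has found the last direction.

**Lemma 3.2.** *If $X$ is $\epsilon$-stationary, then $\|X-(g_{T+1},0)\|\le1/200$. In particular, $\langle X,o_T\rangle\ne0$.*

*Proof.* Let $V$ be as in Definition 2.1. Then $X+V=(x,0)$ is feasible. The optimality conditions of (1.2) give $\zeta=(\xi,\mu)\in\partial h(x,0)$ with
$$\|\xi+\nabla f(x,0)\|\le\|\mathcal BV\|+\|V\|\le1/100. \tag{3.5}$$
By (3.2),
$$(x,0)=\sum\omega_aa+s\zeta, \tag{3.6}$$
where $\omega$ is supported on active atoms, $s\ge0$, and $s>0$ only if $\|\zeta\|=G$.

Let $z$ be the $x$-part of $\sum\omega_aa$, and let $m_j$ be the total weight of color $j$. The table shows that:

- $z$ has nonnegative coordinates along all directions;
- $\langle z,o_i\rangle\le17/16$ for every $i$;
- the projection of $z$ onto $\mathrm{span}\{u_{i1},\dots,u_{iN}\}$ has norm at most $1/8$.

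Also $\|z\|\le R$, so $\nabla f(z,0)=-z$.

*Part (I). We show that $s=0$.* Suppose $s>0$. By (3.5), $\|\xi\|\le R+1/100\le0.51G$, so $\|\mu\|\ge G/2$. The $y$-part of (3.6) reads $s\mu=-\beta\sum_jm_je_j$. Hence $s\le2\beta/G$ and $\|x-z\|=s\|\xi\|\le2\beta\le1/8$. With (3.5), this gives $\|\xi-z\|\le1/7$.

Put $t_j=\langle\mu,e_j\rangle=-(\beta/s)\big(m_j-1/(2N)\big)$. Then $\sum_jt_j=0$ and $\|\mu\|^2=\sum_jt_j^2$. A color $j$ of largest weight has the smallest $t_j$, and it has an active atom $a$. Let $i$ be the stage of $a$, and let $d$ be its $x$-part minus $g_i$. Note that $\|d\|\le1$. Comparing $a$ with the gate of stage $i$ and an arbitrary color $l$ gives
$$\beta(t_l-t_j)\le\langle\xi,d\rangle+\tfrac1{100}\le\tfrac{17}{256}+\tfrac1{64}+\tfrac{17}{32}+\tfrac17+\tfrac1{100}<1.$$
Thus $|t_l|\le1/\beta$ for all $l$, and
$$\|\mu\|\le\sqrt{2N}/\beta=16\sqrt2\,N\sqrt\kappa<G/2.$$
This is a contradiction. Consequently $x=z$, $\|\xi-z\|\le1/100$, and $m_j=1/(2N)$ for all $j$.

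*Part (II). We show that all the weight is on stage $T+1$.* Let $i$ be the first stage carrying positive weight, and suppose $i\le T$. Then $\langle z,o_{i-1}\rangle\ge1$. If two atoms have the same color and differ by $d$, their scores differ by $\langle\xi,d\rangle$ up to an error of at most $1/100$.

Take a gate of stage $i$. Let $d$ be the vector from it to the chain or exit atom of the same stage and color. Then $\|d\|\le1$ and $\langle z,d\rangle\ge1/16$, so
$$\langle\xi,d\rangle\ge\tfrac1{16}-\tfrac1{100}>\tfrac1{100}.$$
Hence no gate of stage $i$ is active.

It follows that each of the $N$ exit colors of stage $i$ has all its weight on its exit atom or on later stages. Those atoms have $o_i$-coordinate at least $1/2$, and these colors have total weight $1/2$. Therefore $\langle z,o_i\rangle\ge1/4$.

Now take a chain or exit atom of stage $i$. Let $d$ be the vector from it to the gate of stage $i+1$ with the same color. Then $\|d\|\le2$ and $\langle d,o_i\rangle\ge1/2$, so
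$$\langle\xi,d\rangle\ge\tfrac18-\tfrac{17}{256}-\tfrac1{64}-\tfrac2{100}>\tfrac1{100}.$$
Hence this atom is not active either, which contradicts the choice of $i$.

Thus $x=g_{T+1}$, and the claim follows from $\|V\|\le1/200$. □

## 4. Complexity Analysis

### 4.1. The lower bound

We will show that each call forces the adversary to commit to only one chain atom. The main step is the following rounding argument, which uses the parameters of Section 3.

**Lemma 4.1.** *Let $C=0$, or let $C$ be positive definite with condition number at most $\kappa$. Let $\mathcal A$ be a finite set of atoms, $J$ a nonempty set of colors, and $X,p\in\mathbf E$. Let $u$ be a unit eigenvector of $C$ orthogonal to $X$, $p$, $\mathcal A$ and $\mathbb R^q$. For $l\in J$ define the atoms*
$$a_l=p+\tfrac b2u+\beta e_l,\qquad a_l^+=p+bu+\beta e_l,$$
*all with the same value $v$. Then there are $j\in J$ and a maximizer $\zeta$ in (3.2) for $\mathcal A_j:=\mathcal A\cup\{a_j\}$ such that*
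$$\langle\zeta,a_l^+\rangle-v\le\sigma_{\mathcal A_j}(\zeta)\qquad\text{for all }l\in J. \tag{4.1}$$

*Proof.* Choose $j\in J$ to minimize $H_{\mathcal A_j,C}(X)$, and put $\mathcal A^+=\mathcal A_j\cup\{a_l^+:l\in J\}$. We claim that
$$H_{\mathcal A^+,C}(X)=H_{\mathcal A_j,C}(X). \tag{4.2}$$
The inequality "$\le$" is clear. For the converse, take any $s>0$ and any weights on $\mathcal A^+$ in (3.4). Let $m'$ be the total weight of the atoms $a_l^+$, and let $m$ be $m'$ plus the weight of $a_j$. We may assume $m'>0$.

Draw one of the atoms $a_j$, $a_l^+$ with probability proportional to its weight, and let $\hat\jmath$ be its color. Move the whole weight $m$ to $a_{\hat\jmath}$. The term $\sum\omega_av(a)$ does not change. The residual $X-\sum\omega_aa$ changes from
$$W-\tfrac b2(m+m')u\qquad\text{to}\qquad W-\tfrac b2mu-m\beta\,(e_{\hat\jmath}-\mathbb Ee_{\hat\jmath}),$$
for some $W\perp u$.

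The operator $K=(C+sI)^{-1}$ has $u$ as an eigenvector, and its spectrum lies in an interval $[\theta,\kappa\theta]$ with $\theta>0$. Since $\hat\jmath\ne j$ has probability at most $m'/m$,
$$\mathbb E\|e_{\hat\jmath}-\mathbb Ee_{\hat\jmath}\|_K^2\le\mathbb E\|e_{\hat\jmath}-e_j\|_K^2\le2\kappa\theta\,m'/m.$$
The expected change in the squared $K$-norm of the residual is therefore at most
$$-\frac{\theta b^2}4\big((m+m')^2-m^2\big)+2\kappa\theta\beta^2mm'\le\theta mm'\Big(2\kappa\beta^2-\frac{b^2}2\Big)=0.$$
So for some $l\in J$ there are weights on $\mathcal A_l$ whose objective in (3.4) is no larger. By the choice of $j$, this proves (4.2).

Let $\zeta$ be a maximizer in (3.2) for $\mathcal A^+$. Since $\sigma_{\mathcal A_j}\le\sigma_{\mathcal A^+}$, equation (4.2) forces $\sigma_{\mathcal A_j}(\zeta)=\sigma_{\mathcal A^+}(\zeta)$. Hence $\zeta$ is also a maximizer for $\mathcal A_j$, and (4.1) holds. □

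**Theorem 4.1.** *Let $q\ge1$, $\kappa\ge1$ and $0<\epsilon\le10^{-4}\min\{\sqrt{L\Delta},\,G/\sqrt\kappa\}$. There are a space $\mathbf E$, a function $f$, a linear map $c:\mathbf E\to\mathbb R^q$ with orthonormal rows, and a point $X_0$ with the following property. For every deterministic method that makes at most*
$$10^{-10}\,\frac{\min\{L\Delta,G^2\}}{\epsilon^2}\,\min\Big\{q,\frac G{\epsilon\sqrt\kappa}\Big\} \tag{4.3}$$
*calls, there is a semialgebraic $h$ such that Assumption 2.1 holds and the output is not $\epsilon$-stationary.*

*Proof.* Apply the scaling (3.1). In terms of the original parameters, the condition on $\epsilon$ gives $T,N\ge1$ and
$$T\ge\frac{\min\{L\Delta,G^2\}}{320000\,\epsilon^2},\qquad N\ge\min\Big\{\frac q2,\frac G{18400\,\epsilon\sqrt\kappa}\Big\}.$$
Thus $TN$ is at least (4.3). Adding dummy queries, we may assume that the method makes exactly $TN$ calls.

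From now on the parameters are the scaled ones. Put $\vartheta=\eta/(4G(R+1))$ and $n_0=q+3TN+2$. Take $n>\lceil\kappa/\vartheta\rceil n_0$, and fix $o_0$.

*Part (I). The adversary.* Initially only the gates of stage 1 exist. Consider call number $\tau=(i-1)N+k$, where $1\le k\le N$, made at the point $X$. Set $C=0$ for a value query and $C=\mathcal B^{-1}$ for a proximal query. Let $\mathcal A$ be the set of existing atoms, and let $J$ be the set of colors other than $\pi_i(1),\dots,\pi_i(k-1)$.

Each earlier call has produced a vector $\zeta_1,\dots,\zeta_{\tau-1}$, as described below. Let $U$ be the span of $\mathbb R^q$, $X$, these vectors and all existing directions. Then $\dim U\le n_0$.

If $C=0$, take any unit vector $u\perp U$ and put $C'=0$.

Otherwise, the spectrum of $C$ lies in $[\theta,\kappa\theta]$, where $\theta$ is the least eigenvalue. Partition this interval into $\lceil\kappa/\vartheta\rceil$ pieces of length at most $\vartheta\theta$. One of the corresponding spectral subspaces has dimension greater than $n_0$, so it contains a unit vector $u\perp U$. Obtain $C'$ from $C$ by replacing the eigenvalues in this piece by the least of them. Then $u$ is an eigenvector of $C'$, the condition number of $C'$ is at most $\kappa$, and $\|C-C'\|\le\vartheta\theta$.

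Apply Lemma 4.1 to $C'$ with $p=p_{ik}$ and $v=2\tau\eta$. It gives a color $j$ and a maximizer $\zeta'$. Set $u_{ik}=u$ and $\pi_i(k)=j$. Then $a_j$ is the chain atom in the table. Put $\mathcal S_\tau=\mathcal A\cup\{a_j\}$, and answer the call as if $h$ were $h_{\mathcal S_\tau}$.

If $C=0$, let $\zeta_\tau=\zeta'$. Otherwise let $\zeta_\tau$ be the unique maximizer in (3.2) for $\mathcal S_\tau$ and $C$. In that case
$$X-C\zeta_\tau\in\partial h^*_{\mathcal S_\tau}(\zeta_\tau),\qquad X-C'\zeta'\in\partial h^*_{\mathcal S_\tau}(\zeta').$$
Monotonicity of the subdifferential gives
$$\theta\|\zeta_\tau-\zeta'\|^2\le\langle(C'-C)\zeta',\zeta_\tau-\zeta'\rangle,$$
so $\|\zeta_\tau-\zeta'\|\le\vartheta G$. All the atoms involved have norm at most $R+1$. In both cases, (4.1) therefore yields
$$\langle\zeta_\tau,a_l^+\rangle-2\tau\eta\le\sigma_{\mathcal S_\tau}(\zeta_\tau)+\eta/2\qquad(l\in J). \tag{4.4}$$

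After the last call of stage $i$, choose a unit vector $o_i\in\mathbb R^n$ orthogonal to all existing directions and to $\zeta_1,\dots,\zeta_{iN}$. For $i=T$, also make it orthogonal to the output of the method, which is determined by now. Then create the exit atoms of stage $i$ and the gates of stage $i+1$.

At the end we have a set $\mathcal S$ as in Section 3.1, and we take $h=h_{\mathcal S}$. This function is semialgebraic by (3.2).

*Part (II). The answers are correct for $h$.* Fix a call $\tau$ in stage $i$, and an atom $a\in\mathcal S\setminus\mathcal S_\tau$ of color $l$. Then $v(a)\ge(2\tau+1)\eta$. Every direction chosen after call $\tau$ is orthogonal to $\zeta_\tau$. There are two cases.

- If $a$ belongs to stage $i$, then $l\in J$, and $a-a_l^+$ is a combination of such directions. By (4.4), the score of $a$ at $\zeta_\tau$ is at most $\sigma_{\mathcal S_\tau}(\zeta_\tau)-\eta/2$.
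- If $a$ belongs to a later stage, it differs from the gate of stage $i$ and color $l$ by a combination of such directions. That gate lies in $\mathcal S_\tau$, and its value is smaller than $v(a)$ by at least $\eta$.

In both cases the score of $a$ is strictly below $\sigma_{\mathcal S_\tau}(\zeta_\tau)$. Hence $\sigma_{\mathcal S}=\sigma_{\mathcal S_\tau}$ near $\zeta_\tau$. Since $\sigma_{\mathcal S}\ge\sigma_{\mathcal S_\tau}$ everywhere, it follows that $H_{\mathcal S,C}(X)=H_{\mathcal S_\tau,C}(X)$. This settles value queries.

For a proximal query, the maximizer in (3.2) for $\mathcal S_\tau$ depends continuously on $X$. The same equality therefore holds in a neighborhood of $X$, and the two answers agree by locality.

The run on $h$ thus coincides with the simulated run, and its output is orthogonal to $o_T$. Lemmas 3.1 and 3.2 finish the proof. □

**Remark 4.1.** The theorem applies to every deterministic implementation of SQP-PG with $\kappa_1I\preceq\mathcal B_k\preceq\kappa_2I$, taking $\kappa=\kappa_2/\kappa_1$. One call suffices to evaluate the multiplier equation [13, (3.16)] together with its generalized Jacobian, and one call suffices to evaluate the merit function. The rules for $\mathcal B_k$, for warm starts and for inner tolerances are arbitrary. The scaled proximal mappings of our instances are Lipschitz and semialgebraic, hence semismooth [1], as [13, Assumption 3.1] requires.

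### 4.2. A matching upper bound

We return to general $L$ and nonlinear $c$, and let $0<\epsilon<G$. Put
$$\ell=4L,\qquad\delta=\frac{\epsilon^2}{28\ell},\qquad\mathbb B=\{\Lambda\in\mathbb R^q:\|\Lambda\|\le3G\},$$
$$\mathcal F(X,\Lambda)=f(X)-\langle\Lambda,c(X)\rangle,\qquad\Phi(X)=\psi(X)+3G\|c(X)\|.$$
For $\Lambda\in\mathbb B$, the gradient $\nabla\mathcal F(\cdot,\Lambda)$ is $\ell$-Lipschitz. Define
$$Q_X(Z,\Lambda)=\mathcal F(X,\Lambda)+\langle\nabla\mathcal F(X,\Lambda),Z-X\rangle+\ell\|Z-X\|^2+h(Z)-\Phi(X),$$
$$Q_X(Z)=\max_{\Lambda\in\mathbb B}Q_X(Z,\Lambda),\qquad D_X(\Lambda)=\min_ZQ_X(Z,\Lambda).$$
One call with $\mathcal B=2\ell I$ gives $D_X(\Lambda)$ and the corresponding minimizer $P_X(\Lambda)$. We have $Q_X(X)=0$ and $\max_{\mathbb B}D_X=\min Q_X$. The descent lemma gives
$$\Phi(Z)\le\Phi(X)+Q_X(Z)-\tfrac\ell2\|Z-X\|^2. \tag{4.5}$$
All iterates below satisfy $\Phi(X)\le\Phi(X_0)$. Hence $3G\|c(X)\|\le\Delta$, and the singular value bounds of Assumption 2.1 apply to them.

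**Lemma 4.2.** *If $\Phi(X)\le\Phi(X_0)$ and $\min Q_X\ge-7\delta$, then $X$ is $\epsilon$-stationary.*

*Proof.* Let $(X+V,\Lambda)$ be a saddle point of $Q_X(\cdot,\cdot)$ on $\mathbf E\times\mathbb B$. Strong convexity gives $\ell\|V\|^2\le7\delta$, that is, $2\ell\|V\|\le\epsilon$. For some $\zeta\in\partial h(X+V)$,
$$Dc(X)^*\Lambda=\nabla f(X)+\zeta+2\ell V.$$
Thus $\|\Lambda\|\le2G+\epsilon<3G$. Since $\Lambda$ is interior to $\mathbb B$, its maximality implies $c(X)+Dc(X)V=0$. So $V$ solves (1.2) with $\mathcal B=2\ell I$. □

Our method stores a finite set $\mathcal Z$, containing the current iterate, on which $h$ is known. Let $\hat h\ge h$ be the largest convex function on $\mathrm{conv}\,\mathcal Z$ that agrees with $h$ on $\mathcal Z$. Let $\hat Q_X$ be $Q_X$ with $\hat h$ in place of $h$, and put
$$M(\Lambda)=\min_{Z\in\mathrm{conv}\,\mathcal Z}\hat Q_X(Z,\Lambda),\qquad M^\star=\max_{\mathbb B}M=\min_Z\hat Q_X(Z).$$
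The function $M$ is concave, and $D_X\le M\le0$ on $\mathbb B$. The method is a variant of the center-of-gravity method [10], in which a log-concave density replaces the localization set.

**Algorithm 4.1.** Set $X=X_0$, $\mathcal Z=\{X_0\}$, query $h(X_0)$, and repeat the following.

1. *Serious step.* If $M^\star\le-\delta$, let $X^+$ minimize $\hat Q_X$. Query $h(X^+)$, add $X^+$ to $\mathcal Z$, and set $X\leftarrow X^+$.
2. *Null step.* Otherwise, let $\bar\Lambda$ be the barycenter of the density proportional to $e^{qM/\delta}$ on $\mathbb B$. Query $P_X(\bar\Lambda)$ and add it to $\mathcal Z$. If $D_X(\bar\Lambda)\ge-7\delta$, return $X$.

We measure progress by $\mathcal I(M)=\int_{\mathbb B}e^{qM(\Lambda)/\delta}\,d\Lambda$. In the next lemma, $M^+$ denotes the function $M$ after a step.

**Lemma 4.3.**

1. *A serious step decreases $\Phi$ by some $E\ge\delta$, and $\mathcal I(M^+)\le e^{6qE/\delta}\,\mathcal I(M)$.*
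2. *A null step that does not terminate gives $\mathcal I(M^+)\le\frac34\mathcal I(M)$.*
3. *Before any null step, $\mathcal I(M)\ge(te^{-2})^q\,\mathrm{vol}(\mathbb B)$, where $t=\delta/(2\Delta+4G^2/L)$.*

*Proof.* Let $\Lambda^\star$ maximize $M$. By concavity, $M((\Lambda+\Lambda^\star)/2)\ge(M(\Lambda)+M^\star)/2$. Changing variables, we obtain
$$\mathcal I(M/2)\le2^qe^{-qM^\star/(2\delta)}\,\mathcal I(M). \tag{4.6}$$

(1) Put $d=X^+-X$. Since $Q_X(X^+)\le M^\star$, inequality (4.5) gives
$$E\ge-M^\star+\tfrac\ell2\|d\|^2\ge\delta.$$
Fix $\Lambda\in\mathbb B$, let $Z$ attain $M(\Lambda)$, and put $w=Z-X^+$. Test $M^+(\Lambda)$ at the midpoint $X^++w/2$. Using $\mathcal F(X^+,\Lambda)+h(X^+)\le\Phi(X^+)$, we get
$$2M^+(\Lambda)\le\mathcal F(X^+,\Lambda)+\langle\nabla\mathcal F(X^+,\Lambda),w\rangle+\tfrac\ell2\|w\|^2+\hat h(Z)-\Phi(X^+).$$
Subtracting $M(\Lambda)=\hat Q_X(Z,\Lambda)$ and using the smoothness of $\mathcal F$ gives
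$$\begin{aligned}2M^+(\Lambda)-M(\Lambda)&\le E+\tfrac\ell2\|d\|^2+\ell\|d\|\|w\|+\tfrac\ell2\|w\|^2-\ell\|d+w\|^2\\&\le E-\tfrac\ell2\|d\|^2+3\ell\|d\|\|w\|-\tfrac\ell2\|w\|^2\\&\le E+4\ell\|d\|^2\le9E.\end{aligned}$$
By (4.6) and $-M^\star\le E$, we have $\mathcal I(M^+)\le2^qe^{5qE/\delta}\mathcal I(M)$. The claim follows because $E\ge\delta$.

(2) We have $M^+\le M$ and $M^+\le Q_X(P_X(\bar\Lambda),\cdot)$. The latter function is affine and is below $-7\delta$ at $\bar\Lambda$. Hence $M^+\le(M-7\delta)/2$ on $\mathbb B\cap\mathcal H$, for a closed half-space $\mathcal H$ containing $\bar\Lambda$.

By (4.6) and $M^\star>-\delta$, this part of $\mathbb B$ contributes at most $(2e^{-3})^q\mathcal I(M)\le0.1\,\mathcal I(M)$ to $\mathcal I(M^+)$. By Proposition 2.1, the rest contributes at most $(1-1/e)\mathcal I(M)$. The sum is below $\frac34\mathcal I(M)$.

(3) On $\mathbb B$ we have $\|\nabla\mathcal F(X,\Lambda)\|\le7G$. Therefore
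$$M\ge D_X\ge-6G\|c(X)\|-\frac{(8G)^2}{4\ell}\ge-2\Delta-\frac{4G^2}L.$$
Since $t\le1$ and $M^\star>-\delta$, concavity gives $M\ge-2\delta$ on the ball $(1-t)\Lambda^\star+t\mathbb B$. Integrating over this ball proves the claim. □

**Theorem 4.2.** *Suppose that Assumption 2.1 holds and $0<\epsilon<G$. A deterministic method finds an $\epsilon$-stationary point with*
$$O\Big(\min\Big\{q\Big(\frac{L\Delta}{\epsilon^2}+\log\frac{2G}\epsilon\Big),\ \Big(1+\frac{L\Delta}{\epsilon^2}\Big)\frac G\epsilon\Big\}\Big)$$
*calls. It uses only the metric $\mathcal B=8LI$, and it evaluates $f,\nabla f,c,Dc$ at $O(1+L\Delta/\epsilon^2)$ points. The constants are absolute.*

*Proof.* In Algorithm 4.1 the decreases $E$ sum to at most $\Delta$, so there are at most $\Delta/\delta$ serious steps. Initially $\mathcal I(M)\le\mathrm{vol}(\mathbb B)$. If a null step is preceded by $\nu$ other null steps, Lemma 4.3 gives
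$$\nu\log\tfrac43\le q\Big(\frac{6\Delta}\delta+2+\log\frac1t\Big).$$
Since $\log(1/t)=O\big(L\Delta/\epsilon^2+\log(2G/\epsilon)\big)$, the algorithm stops within the first bound. Its output is $\epsilon$-stationary by Lemma 4.2.

The second bound follows the known approach of [4, 6]. The function $D_X$ has a $1/(2L)$-Lipschitz gradient, and its linearization at $\Lambda_i$ is $Q_X(P_X(\Lambda_i),\cdot)$. Apply Proposition 2.2 with $k=\lceil3G/\sqrt{L\delta}\rceil=O(G/\epsilon)$, and put $X^+=\sum_iw_iP_X(\Lambda_i)$. By convexity, $Q_X(X^+)\le\min Q_X+\delta$.

If $Q_X(X^+)\le-\delta$, move to $X^+$. By (4.5), this happens at most $\Delta/\delta$ times. Otherwise $\min Q_X>-2\delta$, and Lemma 4.2 applies.

Running whichever of the two methods has the smaller bound proves the theorem. □

Combining Theorems 4.1 and 4.2 gives the complexity.

**Corollary 4.1.** *Fix $L,G,\Delta$ and $\kappa$. For all sufficiently small $\epsilon$ and all $q\ge1$, the optimal worst-case number of calls made by deterministic methods under Assumption 2.1, over all dimensions, is*
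$$\Theta\big(\epsilon^{-2}\min\{q,\epsilon^{-1}\}\big),$$
*with constants independent of $q$ and $\epsilon$. If $\kappa=1$ and $L\Delta\le G^2$, it is $\Theta\big(L\Delta\,\epsilon^{-2}\min\{q,G/\epsilon\}\big)$ with absolute constants.*

**Remark 4.2.** Definition 2.1, like the criterion of [13], requires the linearized constraints to hold exactly at $X+V$. Theorem 4.1 does not apply to the weaker KKT criterion that tolerates a constraint violation $\epsilon$. For that criterion and affine constraints, bounds of order $\epsilon^{-5/2}$ up to logarithms are known [7].

## 5. Conclusion and Future Work

Under Assumption 2.1, the $O(\epsilon^{-2})$ subproblem count of SQP-PG becomes $\Theta(\epsilon^{-2}\min\{q,\epsilon^{-1}\})$ when calls to $h$ are counted and the method is deterministic. Each constraint costs order $\epsilon^{-2}$ calls until $q$ reaches order $1/\epsilon$. This remains true with generalized Jacobians and variable metrics of bounded condition number.

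Several questions remain. The lower bound uses high dimension and a specially constructed $h$, so it says nothing about a known regularizer such as the $\ell_1$ norm. We do not know whether randomization improves the dependence on $q$, nor the exact dependence on $L,G,\Delta$ when $L\Delta>G^2$. Finally, Algorithm 4.1 uses exact barycenters, and we have not bounded its arithmetic cost.
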